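\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Prb}{\mathbb P}
\newcommand{\Sb}{\mathcal S_b}
\title{Polynomial-time certification of Buehler confidence limits\\at fixed accuracy for undirected networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A Buehler limit for system reliability is a global minimum over the parameters of all $d$ components.
We show that, at fixed accuracy, it can be certified without a cost exponential in $d$.
The systems are nested to any depth from undirected networks, voting gates and coherent gates of bounded size.
Their components are independent, are used once each, and belong to finitely many statistical types, which may involve nuisance parameters and censoring.
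For the plug-in ordering and related orderings, at a fixed level and threshold, all but a bounded number of components can be taken to be perfect or failed at a loss of at most $\varepsilon$.
An enclosure of width $\varepsilon$ is computable in time $O(d^5)$.
The proof uses the graph minor theorem; it establishes that the algorithm exists but does not bound its constants.
The same task is NP-hard for directed networks and for fault trees with repeated components.
For binomial tests of an undirected two-terminal network, ordered by the total number of failures, we give an explicit randomized scheme.
At a fixed level and failure count, its cost is linear in $d$ and polynomial in $1/\varepsilon$.
\end{abstract}
\noindent\textbf{Keywords:} system reliability; Buehler confidence limits; numerical certification; network reliability; graph minors.

\section{Introduction}
A large system is often qualified from tests of its parts.
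The construction of \citet{buehler} turns those tests into the largest lower confidence limit that respects a chosen ordering of the data.
Its price is a global minimization with at least one unknown for each component.
\citet{li} showed how to bracket this minimum so that coverage survives numerical error.
The worst-case bound on the number of cells in that method is exponential in the number $d$ of components, and its experiments have $d\le2$.
That paper identifies dimension as the principal remaining obstacle, and names bridge networks and censored lifetimes as the next cases.

There is reason to expect the obstacle to be permanent.
Evaluating the reliability of a network at a single parameter vector is \#P-hard \citep{valiant}.
The tail constraint sums over exponentially many datasets, each with its own reliability estimate, and the resulting minimization is nonconvex.

We avoid all three calculations by comparing limits across systems.
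A component that is certain to work, or certain to fail, is an admissible parameter choice.
In a network, such a choice contracts or deletes an edge.
The Buehler limit of a network is therefore at most that of any of its minors.
The graph minor theorem then implies that finitely many systems determine, to a given accuracy, the limits of all the others.

We obtain four results.
First, for systems nested from undirected networks, voting gates and bounded gates, a bounded number of nondegenerate components suffices to approach the limit within $\varepsilon$.
Second, an enclosure of that width is computable in time $O(d^5)$, with an exponent that does not depend on $\varepsilon$.
Both statements assume independent, unrepeated components of finitely many types, an ordering that respects degenerate components, and a fixed level and threshold.
For the plug-in ordering, small tolerances in the threshold and level extend the certificate to every dataset and to arbitrary binomial sample sizes.
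Third, the task becomes NP-hard if edges may be directed or components repeated.
Fourth, for binomial tests of an undirected two-terminal network with a fixed total number of failures, the limit ordered by that total has a fully polynomial randomized approximation scheme.

The first two results are existence theorems.
They rule out a superpolynomial dependence on dimension, but their constants are not effective, so they do not yet supply software.
The fourth algorithm is explicit.

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:form} fixes the statistical target.
Section~\ref{sec:cert} proves the general theorem, Section~\ref{sec:hard} gives the hardness results, and Section~\ref{sec:count} treats failure counts.
Section~\ref{sec:end} lists what remains open.

\section{Related work}\label{sec:related}
\subsection{Ordered limits for systems with many components}
The coverage and ordering-specific optimality of Buehler limits hold in general models \citep{buehler,lloyd}.
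\citet{li} reviews numerical approaches and supplies certificates by branch-and-bound.
Reductions of dimension have mostly relied on special structures or special data.
\citet{harris} study bounds on the optimal limit for series systems.
For failure-free tests of series and series--parallel systems, the reduction to a weakest component or parallel block is classical \citep{gnedenko}.
\citet{bishop} give a conservative cut-set bound for failure-free tests of an arbitrary structure.
Approximation of network reliability at known edge probabilities \citep{feng} concerns one evaluation of our objective.
We know of no published polynomial-time enclosure of a Buehler limit on general undirected networks.

\subsection{Graph minors and cut algorithms}
The use of the graph minor theorem \citep{rs20,rs23} to prove that an algorithm exists follows \citet{fellows}.
Nested systems are handled by the minimal bad sequence argument of \citet{nash}.
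Components of different types require minors with prescribed edge labels, which ordinary minor testing does not cover.
We derive the required test from \citet{rs13}, \citet{lrsz} and \citet{gst}.
Its division into two cases, according to the presence of a large clique minor, follows \citet{ssstv}.

Section~\ref{sec:count} uses the flow augmentation of \citet{kim} and a correlation inequality of \citet{bk} and \citet{bhk}.
The one-source case of Lemma~\ref{lem:tangent} is an inequality of \citet{bem}.

\section{Statistical formulation}\label{sec:form}
\subsection{Components and systems}
A \emph{component type} consists of a family of laws $P_\theta$ for the test data and a reliability $r(\theta)\in[0,1]$.
We require two \emph{degenerate} parameter values, with reliabilities $0$ and $1$, under which the data are fixed outcomes $x^0$ and $x^1$.
No other regularity is imposed.
A binomial experiment with a given sample size is a type, with $x^0=0$ and $x^1=n$.
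Section~\ref{sec:data} treats lifetime models.

A Boolean function is \emph{coherent} if it is nondecreasing and depends on every input.
A \emph{system} $S$ is a coherent function of $d=|S|\ge1$ components, each with an assigned type.
Component states are independent, as are component datasets, and the component parameters vary freely.
The system reliability is $R_S(\theta)=f_S(r_1(\theta_1),\ldots,r_d(\theta_d))$, where $f_S$ is the multilinear reliability polynomial.

Fix an integer $b\ge2$ and a finite set of types.
A \emph{gate} is a coherent function with at least two inputs, of one of three kinds:
\begin{enumerate}
\item a network gate, whose inputs are the edges of an undirected multigraph with at most $b$ terminals, and which works when working edges connect all the terminals;
\item a $k$-out-of-$m$ voting gate, with any $k$ and $m$;
\item any coherent function of at most $b$ inputs.
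\end{enumerate}
The class $\Sb$ contains the single components and is closed under applying a gate to systems on disjoint sets of components.
Those systems are called the \emph{children} of the result.
A member of $\Sb$ is presented by its tree of gates.
Neither the depth of the tree nor the size or topology of its networks is restricted.

A system $H$ is a \emph{minor} of $S$, written $H\preceq S$, if it is obtained by fixing some components of $S$ to $0$ or $1$ and renaming the others, with their types retained.

\subsection{Orderings and limits}
An ordering assigns a real statistic $T_S$ to each system, without regard to the names of its components.
It is \emph{compatible} if, whenever $H$ is obtained by fixing components of $S$, substituting the corresponding outcomes $x^0$ or $x^1$ into $T_S$ gives $T_H$.
The plug-in ordering $T_S=f_S(\widehat r_1,\ldots,\widehat r_d)$ is compatible for any component estimators in $[0,1]$ with $\widehat r(x^0)=0$ and $\widehat r(x^1)=1$.
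For binomial data, the delta-method limit and the percentile bootstrap limit are also compatible.
Likelihood-ratio limits and failure counts generally are not.

For a level $\alpha\in(0,1)$ and a threshold $t$, put
\begin{equation}\label{eq:L}
L_S(\alpha,t)=\inf\{R_S(\theta):\Prb_\theta(T_S\ge t)>\alpha\},
\end{equation}
where an empty infimum equals one.
This function is nondecreasing in both arguments.
The Buehler limit is $L_S(\alpha,T_S(X))$, and it has coverage at least $1-\alpha$ \citep[Theorem~1]{li}.

\begin{lemma}[Monotonicity under minors]\label{lem:mono}
For a compatible ordering, $H\preceq S$ implies $L_S(\alpha,t)\le L_H(\alpha,t)$.
\end{lemma}
\begin{proof}
Extend a parameter vector of $H$ by giving the fixed components their degenerate values.
The reliability and the law of the statistic are unchanged.
Every feasible objective value for $H$ is therefore feasible for $S$.
\end{proof}

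\section{A certificate for systems of any dimension}\label{sec:cert}
Lemma~\ref{lem:mono} gives upper bounds on the limit.
Coverage requires a lower bound, which we obtain from the absence of certain minors.

\subsection{Finitely many systems suffice}
A sequence in a quasi-order is \emph{bad} if no term is below a later term.
A \emph{well-quasi-order} has no infinite bad sequence.

We use the labelled graph minor theorem \citep{rs20,rs23} in the following form.
Let $G_1,G_2,\ldots$ be finite multigraphs whose vertices and edges carry labels from a well-quasi-order.
Then, for some $i<j$, the vertices of $G_i$ can be represented by disjoint connected subgraphs of $G_j$, called branch sets, and its edges by distinct edges joining the corresponding branch sets.
Each representing edge has label at least that of the edge it represents.
Each branch set contains a vertex with label at least that of the vertex it represents.

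\begin{proposition}[Finite bases]\label{prop:wqo}
Every set $\mathcal U\subseteq\Sb$ has a finite subset $\mathcal B$ such that each member of $\mathcal U$ has a minor in $\mathcal B$.
\end{proposition}
\begin{proof}
First consider an infinite sequence of gates whose inputs carry labels from a well-quasi-order.
We claim that some gate is obtained from a later one by fixing inputs, with each surviving input labelled at least as high as its counterpart.
We may assume that all the gates are of one kind.

For networks, pass to a subsequence with a common number of terminals.
Give the first, second and subsequent terminals mutually incomparable labels, and give all other vertices a common smaller label.
Apply the labelled theorem.
Fix the edges inside branch sets to $1$ and all other nonrepresenting edges to $0$.
Each terminal lies in the branch set of its counterpart, so the resulting function is the earlier gate.

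For voting gates, pass to a subsequence on which $k$ and $m-k$ are nondecreasing.
Finite sequences over a well-quasi-order are well-quasi-ordered by termwise domination by a subsequence \citep{higman}.
This gives a suitable injection of inputs for some $i<j$.
Fix $k_j-k_i$ of the remaining inputs to $1$ and the rest to $0$.
For bounded gates, pass to a subsequence with a common function and apply the same result to the label sequences, which have equal length.
The claim follows.

Suppose now that $\Sb$ has an infinite bad sequence.
Choose one, $S_1,S_2,\ldots$, in which each $|S_i|$ is as small as possible given the preceding terms.
Let $\mathcal C$ be the set of all children of its terms.
Since gates are coherent, every child is a minor of its parent.

The set $\mathcal C$ is well-quasi-ordered.
Otherwise it has a bad sequence $C_1,C_2,\ldots$, and we may assume that $C_j$ is a child of $S_{i(j)}$ with $i(j)$ increasing.
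Then $S_1,\ldots,S_{i(1)-1},C_1,C_2,\ldots$ is bad, because $S_i\preceq C_j$ would imply $S_i\preceq S_{i(j)}$.
This contradicts the choice of $S_{i(1)}$.

Only finitely many $S_i$ are single components.
For the others, label each input of the top gate by the child attached to it, and apply the claim.
An input can be fixed to either value by fixing all the components of its child.
A surviving child can be reduced to its counterpart.
Hence $S_i\preceq S_j$ for some $i<j$, a contradiction.

Finally, if $\mathcal U$ had no finite subset of the stated kind, we could repeatedly choose a member having no earlier choice as a minor.
That would produce a bad sequence.
\end{proof}

\subsection{Finding small minors}
Trying all choices of $K$ surviving components would cost a factor $d^K$.
The next lemma removes $K$ from the exponent.

Fix an integer $z$, a partition $\pi$ of $\{1,\ldots,z\}$ without singleton blocks, and a set of disjoint pairs of indices.
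Distinct vertices $v_1,\ldots,v_z$ of a simple graph, called roots, \emph{realize} $\pi$ if there are disjoint connected vertex sets, one for each block, that contain the roots of that block.
A \emph{separation} is a pair $(A,B)$ of sets covering the vertices, with no edge between $A\setminus B$ and $B\setminus A$.
Its order is $|A\cap B|$.
A graph is \emph{$(s,z)$-unbreakable} if every separation of order at most $z$ has $|A\setminus B|\le s$ or $|B\setminus A|\le s$.
We use four published results for graphs on $n$ vertices.
\begin{enumerate}
\item[(a)] The presence of a fixed minor, and the realization of $\pi$ by given roots, can be tested in time $O(n^3)$ \citep{rs13}.
\item[(b)] Let $Y$ be a vertex set, and suppose that there are at least $2|Y|$ disjoint, connected, pairwise adjacent branch sets.
Suppose that no separation $(A,B)$ of order below $|Y|$ has $Y\subseteq A$ and a branch set inside $B\setminus A$.
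Then every partition of $Y$ is induced by disjoint connected vertex sets \citep[Section~5]{rs13}.
\item[(c)] On vertex-coloured graphs excluding a fixed minor, a fixed first-order sentence with predicates for internally disjoint paths can be decided in time $O(n^3)$ \citep{gst,ssstv}.
\item[(d)] For each monadic second-order sentence about graphs with distinguished vertex sets, and each $z$, there is an $s$ with the following property.
If the sentence is decidable in time $O(n^5)$ on $(s,z)$-unbreakable graphs, then it is decidable in that time on all graphs \citep{lrsz}.
\end{enumerate}

\begin{lemma}[Linkage with a choice of roots]\label{lem:link}
Given a graph $G$ and vertex sets $V_1,\ldots,V_z$, one can decide in time $O(n^5)$ whether there are distinct roots $v_i\in V_i$ of degree at most two that realize $\pi$, with paired roots adjacent.
\end{lemma}
\begin{proof}
The property is monadic second-order, so by (d) we may assume that $G$ is $(s,z)$-unbreakable for a constant $s$.
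Put $h=s+3z+1$ and test for a complete minor on $h$ vertices.

Suppose that there is none.
A realization can be reduced to a forest whose leaves are roots.
That forest is a subdivision of one of finitely many forests on at most $2z$ vertices.
Quantifying over those vertices expresses the property in the logic of (c), which settles this case.

Suppose that the complete minor exists.
Call a vertex \emph{low} if its degree is at most $s+z$.
For a vertex set $D$, let $G_D$ be $G$ with all edges added between vertices outside $D$.

\emph{Step 1: realization is a local property.}
We show that every root tuple $Z$ has a set $D$ of at most $s$ low vertices, with a root in each component of $G[D]$, such that realization in $G_D$ implies realization in $G$.

Choose a separation $(A,B)$ of minimum order with $Z\subseteq A$ and some branch set inside $B\setminus A$.
Its order is at most $z$, since $(Z,V(G))$ qualifies.
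Move every component of $G[A\setminus B]$ that contains no root to the other side.
At least $h-z$ branch sets avoid $Y=A\cap B$, and mutual adjacency puts all of them in $B\setminus A$.
Thus $|B\setminus A|>s$.
It follows that $D=A\setminus B$ has at most $s$ vertices, all of them low.
By minimality of the order, (b) applies to $Y$ and these branch sets in $G[B]$.

Let sets $X_i$ realize $\pi$ in $G_D$.
By (b), the nonempty sets $X_i\cap Y$ extend to disjoint connected sets $Y_i\subseteq B$ with $Y_i\cap Y=X_i\cap Y$.
Put $Y_i=\emptyset$ in the remaining cases.
Either $X_i\subseteq D$, or each vertex of $X_i\cap D$ reaches $Y$ within $G[X_i\cap A]$.
The sets $(X_i\cap A)\cup Y_i$ therefore realize $\pi$ in $G$.

\emph{Step 2: a short list of candidates.}
For a root $v$, let $W(v)$ be its ball of radius $s$ in the subgraph induced by the low vertices.
Let $N(v)$ consist of $W(v)$, all edges incident with it, and their ends.
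For a set of roots, take unions.
These graphs have bounded size; let $k$ bound the number of vertices of $N(Z)$ over all tuples $Z$.

Join two roots when their graphs $N(v)$ share a low vertex, and call the resulting connected classes \emph{groups}.
Adjacent roots lie in one group.
The roots of a group are within bounded distance in a graph of bounded degree.
There are consequently only $O(n)$ possible indexed groups with $v_i\in V_i$.

Take $O(\log n)$ colourings of the vertices with $k$ colours, such that every set of at most $k$ vertices is coloured injectively by one of them \citep{ayz}.
For each colouring, consider the possible groups whose graphs are coloured injectively.
Describe such a group by its indices, the colour of each root, the colours of its low vertices, the colours of $W$, and the colour pairs of its edges.
There are boundedly many descriptions.
Keep one group for each description.
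Using (a), test every tuple assembled from kept groups for all the required conditions.
The total cost is $O(n^3\log n)$.

\emph{Step 3: the list contains a solution if one exists.}
Let $Z$ be a solution, realized by sets $X_i$, and take a colouring that is injective on $N(Z)$.
Replace each group of $Z$ by the kept group with the same description, obtaining $Z'$.
Matching colours defines a map $\phi:N(Z')\to N(Z)$ that preserves roots, edges and the property of being low or not.
Different groups of $Z$ have no common low vertex, so $\phi$ is injective on low vertices.
In particular, the new roots are distinct.
At each $w\in W(Z')$, the map is a bijection from the edges of $G$ at $w$ to those at $\phi(w)$.
Thus the degree and adjacency conditions hold for $Z'$.

Let $D$ be supplied by Step~1 for $Z'$, so that $D\subseteq W(Z')$.
The sets $X_i'=\phi^{-1}(X_i)$ are disjoint and contain the required roots.
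If $X_i\subseteq\phi(D)$, then $X_i'$ is an isomorphic copy of $X_i$.
Otherwise, for $w\in X_i'\cap D$, follow a path in $X_i$ from $\phi(w)$ to its first vertex outside $\phi(D)$.
This path lifts to a path in $X_i'$ from $w$ to a vertex outside $D$.
Vertices outside $D$ are pairwise adjacent in $G_D$, so $X_i'$ is connected there in both cases.
By Step~1, $Z'$ realizes $\pi$ in $G$.
\end{proof}

\begin{proposition}[Listing bounded minors]\label{prop:list}
For fixed $K$, the minors of $S\in\Sb$ with at most $K$ components can be listed, up to renaming, in time $O(|S|^5)$.
\end{proposition}
\begin{proof}
Call this list the profile of $S$.
There are finitely many possible profiles, and we compute them from the leaves of the gate tree upward.

The surviving components of a minor lie in at most $K$ children.
The minor is thus a coherent minor of the top gate, applied to members of the profiles of those children.
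Conversely, every such composition is a minor, because any other child can be fixed to either value.
It suffices to list the coherent minors of a gate that have at most $K$ inputs, when its inputs are labelled by profiles.
For bounded gates this takes constant time, and for voting gates it requires only counting labels.

For a network gate, replace each edge by a path of three edges and give its label to the two inner vertices.
Move each terminal to a new pendant vertex.
Given a coherent minor, take as roots the terminals and the inner vertices of its surviving edges, with the latter in pairs.
Regard the pendant edges, and the outer edges of the surviving paths, as working.
Together with the edges fixed to $1$, they partition the roots by connectivity.
This partition $\pi$ and the pairs define a small network, with the blocks as vertices, whose structure function is the minor.
Coherence excludes singleton blocks.

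Conversely, suppose that roots with the prescribed labels realize a partition whose small network is coherent.
Fix the edges inside the realizing sets to $1$, leave the edges between paired roots free, and fix all others to $0$.
Each paired root is joined to the rest of its block through its outer edge, and each terminal through its pendant edge.
The small network is therefore a minor of the original gate.

There are boundedly many partitions and label choices, and Lemma~\ref{lem:link} decides each one.
The gates have at most $2|S|$ inputs in total, which gives the stated time.
\end{proof}

\subsection{The certificate}
\begin{theorem}[Bounded effective dimension and polynomial certification]\label{thm:main}
Fix $b$, a finite set of types, a compatible ordering, $\varepsilon>0$, and a finite set $\Gamma$ of pairs $(\alpha,t)$.
\begin{enumerate}
\item There is an integer $K$ such that, for all $S\in\Sb$ and $(\alpha,t)\in\Gamma$,
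\[
L_S(\alpha,t)\le\min_{H\preceq S,\ |H|\le K}L_H(\alpha,t)\le L_S(\alpha,t)+\varepsilon.
\]
In particular, restricting \eqref{eq:L} to parameters with at most $K$ nondegenerate components changes its value by at most $\varepsilon$.
\item There exists a deterministic algorithm that, given $S\in\Sb$ with $d$ components and $(\alpha,t)\in\Gamma$, returns in time $O(d^5)$ numbers with
\[
\ell\le L_S(\alpha,t)\le u,\qquad u-\ell\le\varepsilon.
\]
\end{enumerate}
The integer $K$, the algorithm and the implied constant depend only on the fixed objects.
\end{theorem}
\begin{proof}
Put $M=\lceil1/\varepsilon\rceil$.
For $(\alpha,t)\in\Gamma$ and $j=0,\ldots,M$, let
\[
\mathcal U_j=\{S\in\Sb:L_S(\alpha,t)\le j/M\},
\]
and let $\mathcal B_j\subseteq\mathcal U_j$ be the finite set from Proposition~\ref{prop:wqo}.
By Lemma~\ref{lem:mono}, $S\in\mathcal U_j$ if and only if $S$ has a minor in $\mathcal B_j$.
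Let $K$ be the largest size of a system in any of these sets, over all pairs in $\Gamma$.

The algorithm stores the sets $\mathcal B_j$.
Using Proposition~\ref{prop:list}, it finds the least $j$ for which $S$ has a minor $H\in\mathcal B_j$.
Such a $j$ exists because $\mathcal U_M=\Sb$.
It returns $u=j/M$ and $\ell=\max\{0,(j-1)/M\}$.
Then $\ell\le L_S(\alpha,t)\le L_H(\alpha,t)\le u$, which proves both assertions.
\end{proof}

No continuity of the tail probability, compactness of the parameter space or regularity at the constraint boundary has been used.
However, the proof gives no procedure for finding $K$ or the sets $\mathcal B_j$.

\subsection{Observed data, large samples and lifetime models}\label{sec:data}
The observed plug-in statistic need not belong to a fixed grid, and its exact evaluation is itself a network reliability problem.
Simulation resolves both points.

We also need a variance bound that is free of dimension.
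If all binomial sample sizes are at least $N$, the plug-in estimate of the mean of any $[0,1]$-valued function of the component states is unbiased, with
\begin{equation}\label{eq:var}
\operatorname{Var}(T)\le\frac1{4N}.
\end{equation}
Indeed, assemble $N$ independent system trials from the first $N$ tests of each component.
The plug-in estimate is the conditional expectation of their average given the counts.

\begin{corollary}[Certification for every dataset]\label{cor:data}
Fix $b$, a finite set of types, the plug-in ordering, $\alpha$, and $0<\varepsilon<\min(\alpha,1-\alpha)$.
There exists a randomized algorithm that takes $S\in\Sb$, the component estimates and $\delta\in(0,1)$, and runs in time $O(d^5+d\log(1/\delta))$.
With probability at least $1-\delta$, its output satisfies
\begin{equation}\label{eq:sandwich}
L_S(\alpha,t-\varepsilon)-\varepsilon\le\ell\le L_S(\alpha,t)\le u\le L_S(\alpha,t+\varepsilon)+\varepsilon,
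\end{equation}
where $t$ is the observed statistic.
The reported limit $\ell$ has coverage at least $1-\alpha-\delta$.

For binomial components with arbitrary sample sizes, the same holds with $\alpha-\varepsilon$ and $\alpha+\varepsilon$ in the first and last terms of \eqref{eq:sandwich}.
The constants then do not depend on the sample sizes.
\end{corollary}
\begin{proof}
Simulate the system $O(\varepsilon^{-2}\log(2/\delta))$ times at the estimated reliabilities.
By Hoeffding's inequality, this locates $t$ within $\varepsilon/4$ with probability at least $1-\delta$.
On that event, a fixed grid of mesh $\varepsilon/4$ supplies points with
\[
t-\varepsilon<t^-\le t<t^+\le t+\varepsilon.
\]
Report the lower endpoint from Theorem~\ref{thm:main} at $t^-$ and the upper endpoint at $t^+$.
Monotonicity gives \eqref{eq:sandwich}, and a union bound gives the coverage.

For the last assertion, put $\eta=\varepsilon/4$ and $N=\lceil1/(4\eta^3)\rceil$.
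Form $S^*$ by replacing every component with more than $N$ tests by a type whose reliability is observed without error.
Only $N+1$ types remain.
Applying \eqref{eq:var} conditionally on the data of the other components gives $\Prb(|T_S-T_{S^*}|>\eta)\le\eta$ at every parameter.
Therefore
\[
L_{S^*}(\alpha-\eta,t-\eta)\le L_S(\alpha,t)\le L_{S^*}(\alpha+\eta,t+\eta),
\]
and the same holds with $S$ and $S^*$ exchanged.
Apply the preceding construction to the two outer terms, with accuracy $\varepsilon/2$.
\end{proof}

Lognormal and Weibull models contain the degenerate states only as limits.
Adjoin those states, and write $L^\circ_S$ for the limit in the original model.
Suppose that each is approached by parameters under which the reliability converges to $0$ or $1$ and its estimate converges in probability to the same value.
This holds for location--scale equivariant estimators from complete or Type-II censored log lifetimes, on letting the location tend to $\pm\infty$.
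Convergence in law then gives
\[
L_S(\alpha,t)\le L_S^\circ(\alpha,t)\le L_S(\alpha,t')\qquad\text{for all }t'>t.
\]
The strict inequalities in the choice of $t^\pm$ show that \eqref{eq:sandwich} holds for $L_S^\circ$ as well.
All shape and scale parameters are retained, and no error allowance is spent on localizing them.

\section{Limits of the structural assumptions}\label{sec:hard}
Unless $\mathrm P=\mathrm{NP}$, Theorem~\ref{thm:main} extends neither to directed edges nor to repeated components.

\begin{theorem}[Hardness at fixed accuracy]\label{thm:hard}
Use the plug-in ordering, binomial sample sizes in $\{1,250\}$, $\alpha=0.1$ and $t=0.5$.
It is NP-hard to enclose \eqref{eq:L} in an interval of width $0.01$ for either of the following classes:
\begin{enumerate}
\item directed two-terminal networks, in which irrelevant arcs are allowed;
\item coherent systems given by AND--OR formulas in which components may be repeated.
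\end{enumerate}
\end{theorem}
\begin{proof}
Deciding whether a digraph has vertex-disjoint paths from $\sigma$ to $x$ and from $y$ to $\omega$ is NP-complete \citep{fhw}.
Take $\sigma,\omega$ as terminals and give every arc $250$ tests.
Add an arc $(x,y)$ with one test.
If the paths exist, the system reduces to this single arc, so $L\le0.1$.
Otherwise the new arc is irrelevant.
Then \eqref{eq:var} and Chebyshev's inequality give $L\ge0.4$.

For the second class, take a CNF formula with at least one clause.
Replace its literals by separate components $z_i,z_i'$ to obtain a monotone formula $F$.
Give these components $250$ tests each, give two further components $x,y$ one test each, and put
\[
S=(x\wedge y)\vee J\vee(x\wedge F),\qquad J=\bigvee_i(z_i\wedge z_i').
\]
Every component is relevant.

If the CNF formula is satisfiable, take a minimal consistent set of literals that satisfies it.
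Fix all but one of them to $1$, and fix $y$ and all other literals to $0$.
This gives a minor $x\wedge z$.
At reliabilities $0.12$ and $0.6$, Chebyshev's inequality gives a tail probability of at least $0.12\times0.9>0.1$.
Hence $L\le0.072$.

If it is unsatisfiable, then $F$ implies $J$, and $S=(x\wedge y)\vee J$.
When $R_S<0.09$, both $x\wedge y$ and $J$ have reliability below $0.09$.
The tail probability is then at most $0.09+0.001/0.41^2<0.1$.
Hence $L\ge0.09$.
\end{proof}

\section{An explicit scheme for failure counts}\label{sec:count}
Demonstration plans commonly accept a design when at most $c$ test failures occur.
Consider an undirected two-terminal network with failure counts $Y_e\sim\operatorname{Bin}(n_e,q_e)$, for arbitrary $n_e\ge1$.
Write $Q=1-R$ and $\lambda_e=-\log(1-q_e)$.
The limit for the ordering by total failures is
\[
L(c)=1-\sup\Bigl\{Q:\Prb\Bigl(\sum_eY_e\le c\Bigr)>\alpha\Bigr\}.
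\]
No valid nonrandomized limit, under any ordering, can exceed $L(0)$ at the all-success outcome.
A larger value would miss some true reliability on an event of probability greater than $\alpha$.
The ordering is not compatible, so it needs a separate argument.

\subsection{Two inequalities}
\begin{lemma}[Convex rejection regions]\label{lem:qc}
Let $N$ independent events have probabilities $1-e^{-x_j}$.
The probability $F(x)$ that at least $m$ of them occur is quasi-concave on $[0,\infty)^N$.
\end{lemma}
\begin{proof}
We may take $1\le m\le N$ and, by continuity, $x>0$.
Put $o_j=e^{x_j}-1$ and $\Pi=e^{-\sum x_j}$, and let $E$ be the elementary symmetric polynomial of degree $m$.
Differentiation gives $\nabla F=\Pi\,\nabla E(o)$ and
\[
\nabla^2F=\Pi\Bigl\{\nabla^2E(o)-\sum_{|I|=m-1}\Bigl(\prod_{j\in I}o_j\Bigr)\mathbf 1_{I^c}\mathbf 1_{I^c}^{\mathsf T}\Bigr\}.
\]
The function $E^{1/m}$ is concave on the positive orthant \citep{marcus}, so $E$ is log-concave.
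Along any segment, therefore, $F''\le(F')^2/(\Pi E)\le C(F')^2$ for a constant $C>0$.
Thus $-e^{-CF}$ is concave on the segment.
\end{proof}

For independent arcs in a digraph with sink $\omega$, let $Z(X)$ be the probability that no vertex of $X$ reaches $\omega$.
Theorem~3.1 of \citet{bhk}, applied with the arcs reversed, gives
\begin{equation}\label{eq:bhk}
Z(X)Z(X')\le Z(X\cup X')Z(X\cap X').
\end{equation}

\begin{lemma}[Tangent inequality]\label{lem:tangent}
Let the arcs of a digraph work independently with probabilities $e^{-\lambda_e}>0$.
Suppose that each source $\sigma_1,\ldots,\sigma_k$ has no entering arc and one leaving arc $e_i$, with $\lambda_{e_i}>0$.
Put $Z_i=Z(\{\sigma_1,\ldots,\sigma_i\})$, $Q=Z_k$, $\rho_i=1-Z_i/Z_{i-1}$ and $U_i=\partial Q/\partial\lambda_{e_i}$.
Then, with $0\cdot\infty=0$,
\[
D:=\sum_e\lambda_e\frac{\partial Q}{\partial\lambda_e}\ \ge\ \sum_{i=1}^kU_i\log\frac1{\rho_i}.
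\]
\end{lemma}
\begin{proof}
All $Z_i$ are positive, and $U_i$ is the probability that $\sigma_i$ is the only source reaching $\omega$.
By \eqref{eq:bhk}, $Q/(Q+U_i)\ge1-\rho_i$, so
\begin{equation}\label{eq:U}
U_i\le Q\rho_i/(1-\rho_i).
\end{equation}
Call an arc other than $e_1,\ldots,e_k$ \emph{inner} if $\lambda_e>0$, and use induction on the number of inner arcs.
Let $W$ be the set of vertices that reach $\omega$ through perfect arcs.
If no inner arc enters $W$, then $\sigma_i$ reaches $\omega$ exactly when $e_i$ works and ends in $W$.
The assertion is then an equality.

Otherwise choose an inner arc $e$ entering $W$, and redirect it to $\omega$.
Write $a=\lambda_e$, $p=e^{-a}$ and $q=1-p$.
Use superscripts $+$ and $-$ for the digraphs in which $e$ is perfect or deleted.
Then
\begin{equation}\label{eq:split}
U_i=pU_i^++qU_i^-,\qquad D=pD^++qD^-+ap(Q^--Q^+).
\end{equation}
Insert a new vertex $y$ at the tail of $e$, entered by a perfect arc.
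Since $Z(X\cup\{y\})=qZ^-(X)$, inequality \eqref{eq:bhk} shows that $Z^-(X)/Z(X)$ is nondecreasing in $X$.
As $Z=pZ^++qZ^-$, the ratios $z_i=Z_i^-/Z_i^+$ satisfy $1=z_0\le\cdots\le z_k$.
Consequently $\rho_i^-\le\rho_i\le\rho_i^+$.

Indices with $\rho_i^+=0$ contribute nothing, by \eqref{eq:U}.
For the others, put $v_i=z_{i-1}\rho_i^-/\rho_i^+\le z_{i-1}$.
The function $g(v)=\log(p+qv)-av$ is concave and has $g(0)=g(1)$.
Hence $g(v)\ge g(z)$ whenever $z\ge1$ and $0\le v\le z$.
This gives
\[
\log\frac{\rho_i^+}{\rho_i}
=\log\frac{p+qz_{i-1}}{p+qv_i}
\le a(z_{i-1}-v_i)
=a(z_i-z_{i-1})\frac{1-\rho_i^+}{\rho_i^+}.
\]
Using \eqref{eq:U} in the $+$ digraph, we obtain
\[
U_i\log\frac1{\rho_i}\le pU_i^+\log\frac1{\rho_i^+}+qU_i^-\log\frac1{\rho_i^-}+apQ^+(z_i-z_{i-1}).
\]
The last terms sum to at most $ap(Q^--Q^+)$.
The induction hypothesis and \eqref{eq:split} complete the proof.
\end{proof}

\subsection{The algorithm}
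For a set $C$ of edges separating the terminals, define
\[
V(C)=\sup\Bigl\{\prod_{e\in C}q_e:\Prb\Bigl(\sum_{e\in C}Y_e\le c\Bigr)>\alpha\Bigr\}.
\]

\begin{proposition}[Reduction to cuts]\label{prop:cut}
We have $1-L(c)=\max_CV(C)$, where $C$ ranges over the minimal cuts.
\end{proposition}
\begin{proof}
Making the edges outside $C$ perfect shows that $V(C)\le1-L(c)$ for every cut.
Conversely, take a feasible $\lambda^0$ with $Q(\lambda^0)>0$; by continuity, finite vectors suffice.
The infeasible set is closed and upward closed, and it is convex by Lemma~\ref{lem:qc}.
Strict separation, followed by a small perturbation of the normal, gives $w>0$ such that every $\lambda\ge0$ with $w\cdot\lambda\le w\cdot\lambda^0$ is feasible.

Let $\lambda$ minimize $w\cdot\lambda$ subject to $Q(\lambda)\ge Q(\lambda^0)$.
On its support, $\partial_eQ>0$, since an edge with zero derivative could be made perfect without changing $Q$.
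By the Lagrange condition, $w$ is a positive multiple of $\nabla Q$ on that support.

Represent each undirected edge by one unreliable arc, with perfect arcs from both ends of the edge to its tail and from its head to both ends.
Let $e_1,\ldots,e_k$ be the arcs leaving the set of vertices reached from the first terminal by perfect arcs.
They form a cut contained in the support of $\lambda$.
Delete that vertex set and give each $e_i$ its own source.
This does not change $Q$, and Lemma~\ref{lem:tangent} applies.

Set $\lambda'_{e_i}=\log(1/\rho_i)$, which is finite by \eqref{eq:U}, and set $\lambda'_e=0$ elsewhere.
The lemma gives $w\cdot\lambda'\le w\cdot\lambda$, so $\lambda'$ is feasible.
Moreover, $\prod_i(1-e^{-\lambda'_{e_i}})=\prod_iZ_i/Z_{i-1}=Q(\lambda)$.
Any minimal cut $C\subseteq\{e_1,\ldots,e_k\}$ therefore has $V(C)\ge Q(\lambda^0)$.
\end{proof}

There may be exponentially many minimal cuts.
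We search them using Theorem~1.1 of \citet{kim}.
Given $k$ at least the edge connectivity between the terminals, their randomized algorithm runs in time $k^{O(1)}d$.
It adds edges and returns $k$ edge-disjoint paths between the terminals in the enlarged graph.
For each minimal cut $C$ of size $k$, with probability $2^{-O(k\log(k+1))}$, the set $C$ remains a cut and meets every returned path exactly once.

\begin{theorem}[Fully polynomial scheme for a fixed failure count]\label{thm:fptas}
Fix $c$ and a rational $\alpha\in(0,1)$.
Given an undirected two-terminal network, arbitrary binomial sample sizes and $\varepsilon,\delta\in(0,1/2)$, the algorithm below returns an interval of width $\varepsilon$ that contains $L(c)$ with probability at least $1-\delta$.
Its time is $O(d\,\varepsilon^{-C_0}\log(1/\delta))$, where $C_0$ is an absolute constant.
\end{theorem}
\begin{proof}
At a feasible point, $\alpha<e^c\exp\{-(1-e^{-1})\sum_en_eq_e\}$ by Markov's inequality.
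Thus $\sum_en_eq_e\le\Lambda:=2\{c+\log(1/\alpha)\}$.
For a cut of size $k$, the arithmetic--geometric mean inequality gives $V(C)\prod_{e\in C}n_e\le(\Lambda/k)^k$.
Since $(\Lambda^2/k)^{k/2}\le e^{\Lambda^2/2}$, every cut with $V(C)\ge\varepsilon$ satisfies
\begin{equation}\label{eq:lists}
k^{k/2}\prod_{e\in C}n_e\le M:=e^{\Lambda^2/2}/\varepsilon.
\end{equation}
There are at most $M^2(\sum_{j\ge1}j^{-2})^k$ ordered lists $(m_1,\ldots,m_k)$ of positive integers with product at most $M$.
This number and $2^{O(k\log(k+1))}$ are polynomial in $M$ when $k^k\le M^2$.

For each such $k$ that is at least the edge connectivity, run flow augmentation $2^{O(k\log(k+1))}\log(1/\delta)$ times.
For each run and each list, give capacity one to the original edges on the $i$th path that have sample size $m_i$.
Give infinite capacity to all other edges.
At most $k+1$ augmenting-path searches decide whether a cut of capacity $k$ exists.
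Such a cut has exactly one edge on each path, so it is a cut of the original network with the listed sample sizes.
If an optimal cut has $V(C)\ge\varepsilon$, its list is found with probability at least $1-\delta$.

It remains to evaluate each list that is found.
Put $N=\sum_im_i\le kM$; the value is one if $N\le c$.
Otherwise use the coordinates $\mu_i=-\log q_i$.
The tail probability is strictly increasing in each coordinate, so the constraint can be closed without changing the supremum.
Lemma~\ref{lem:qc}, applied to the successes, shows that the constraint set is convex.
We minimize $\sum_i\mu_i$ over its intersection with
\[
[0,B]^k,\qquad B=\bigl\lceil1+\log(1/\varepsilon)+\log\{N/(1-\alpha)\}\bigr\rceil.
\]
This set contains $[B-1,B]^k$, and it contains the optimum if $V\ge\varepsilon$.
Rounding $q$ to rationals and evaluating the tail exactly gives a weak membership test in time polynomial in $M$ and the precision.
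The ellipsoid method \citep{gls} therefore yields a number in $[V-\varepsilon,V]$ in time polynomial in $M$.

Let $v$ be the maximum of zero and these numbers.
Always $v\le1-L(c)$, and $1-L(c)\le v+\varepsilon$ with probability at least $1-\delta$.
Return $[1-v-\varepsilon,1-v]$.
\end{proof}

Running the scheme at the observed count and reporting its lower endpoint gives coverage at least $1-\alpha-\delta$.

\subsection{A bridge example}
For $c=0$, a Lagrange multiplier gives
\[
V(C)=\prod_{e\in C}\frac{\tau}{n_e+\tau},
\qquad\text{where}\qquad
\sum_{e\in C}n_e\log(1+\tau/n_e)=\log(1/\alpha).
\]
The five-edge bridge in \citet{li} has minimal cuts $\{1,3\}$, $\{2,4\}$, $\{1,4,5\}$ and $\{2,3,5\}$.
Take $n=(6,20,20,8,10)$, $\alpha=0.1$ and no failures.
The first cut has $\tau\approx1.2244$ and $V\approx0.00978$.
The second has larger sample sizes, and the other two have $V\le(\log10/3)^3/480<0.001$.
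Hence $L(0)\approx0.9902$, the largest value that a valid nonrandomized $90\%$ limit can report for these data.

By Lemma~\ref{lem:mono}, the plug-in limit for the same data is at most that of the first edge alone, $0.1^{1/6}\approx0.6813$.
The failure-count ordering thus credits redundancy that the plug-in ordering cannot.

\section{Concluding remarks}\label{sec:end}
For systems in $\Sb$ with a compatible ordering, the number of components that matter to a Buehler limit at fixed accuracy, level and threshold is bounded.
The limit can be certified in polynomial time without evaluating the tail probability of the full system.
Directed edges or repeated components make the same task NP-hard.
The complexity at fixed accuracy is therefore governed by the structure of the system and not by its dimension alone.

The main shortcoming is that Theorem~\ref{thm:main} is not effective.
We have no upper bound on $K$ as a function of $\varepsilon$.
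For the binomial plug-in ordering, such a bound would reduce certification to finitely many problems of dimension at most $K$, each open to the cell method of \citet{li}.
Theorem~\ref{thm:fptas} removes this shortcoming for failure counts, but it has not been implemented.
Likelihood-ratio orderings and dependent components are covered by neither theorem.

\end{document}
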